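# A NOTE ON GLOBAL SMOOTHING OF CONVEX-CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Craven's approach to nondifferentiable symmetric duality replaces a convex-concave function $f(x,y)$ by a smoothed function, which needs a nonsingular partial Hessian and is in general only locally close to $f$. This note determines when such a replacement can be made globally, for real-valued $f$ on a product of open convex sets in finite dimensions.

If $f\le h$ are convex-concave, then a third convex-concave function lies between them and is real analytic wherever $f<h$. Hence every such $f$ is a uniform limit of real analytic convex-concave functions.

Approximation within every positive continuous tolerance, by analytic $g$ with $g_{xx}$ positive definite and $g_{yy}$ negative definite, has exactly two obstructions. One is a *line* across the domain, in either variable, on which $f$ is affine. The other is a *corner*: two rays from a common point, one in each variable, on both of which $f$ is affine. The second obstruction has no counterpart for convex functions.

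## 1. Introduction

Let $U\subset\mathbf R^n$ and $V\subset\mathbf R^m$ be nonempty open convex sets; let $W=U\times V$ and $N=n+m$. Call $f:W\to\mathbf R$ a *kernel* if it is convex in $x$ and concave in $y$. Every kernel is locally Lipschitz [9, Theorem 35.1]. Call a kernel *definite* if it is $C^2$, with $f_{xx}$ positive definite and $f_{yy}$ negative definite everywhere.

When $W=\mathbf R^n\times\mathbf R^m$, a kernel and two closed convex cones $T$, $S$, with dual cones $T^*$, $S^*$, determine the problems studied by Craven [5]:

(NPS): Minimize $f(x,y)-p^Ty$ subject to $x\in T,\ -p\in S^*\cap\partial_y(-f)(x,y)$;

(NDS): Maximize $f(x,y)-q^Tx$ subject to $y\in S,\ q\in T^*\cap\partial_xf(x,y)$.

The classical duality theorem for such pairs [6] needs second derivatives and a nonsingular partial Hessian. In [5], $f$ is convolved with a weighting function, and a local hypothesis (Q) on its gradients is intended to supply the nonsingularity. Convolution does return a kernel, but the error need not be bounded, as $x^4-y^4$ shows. The same example applies to the regularizations of Moreau–Yosida type in [1] and [7], which have Lipschitz gradients. Since the feasible sets may be unbounded, it is natural to ask: *which kernels can be approximated on the whole of $W$ by smooth kernels, and which by definite ones?*

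For convex functions the answers are known. Azagra [2] proved that every convex function on $U$ is a uniform limit of real analytic convex functions. Azagra and Stolyarov [3, Corollary 6] treated *fine* approximation, where the tolerance is an arbitrary positive continuous function. They showed that fine approximation by analytic functions with positive definite Hessian is possible exactly when the given function is affine on no line across $U$. These proofs join local approximations by smoothed maxima. They do not carry over directly, because the maximum of two kernels is generally not a kernel.

Here both questions are answered for kernels. Theorem 1 inserts a kernel between any two ordered kernels, analytic wherever they differ, and Corollary 1 settles uniform approximation. Theorem 2 settles fine approximation by definite kernels. If the variable $y$ is absent, these results reduce to the two just quoted. With both variables present there is a new rigidity. The convex function $|x|$ on $\mathbf R$ has fine analytic convex approximations, but the only kernel $g$ for which $g-(|x|-|y|)$ tends to zero at infinity is $|x|-|y|$ itself.

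The method takes the partial conjugate of a kernel [9, Section 33], and then its Moreau envelope [8]. The envelopes form a convex class of $C^1$ functions, so they can be averaged, as in the proximal average [4]. A suitable countable average can then be smoothed by a partition of unity. The final passage to analytic functions uses Whitney's theorem [10], as in [2]. The use of rays, compact sections and a rapidly vanishing tolerance in Section 3 follows the convex case in [3].

## 2. Smoothing between two kernels

For a kernel $f$, let $\Phi_f$ be the closure of the convex function equal to
$$\sup_{y\in V}\,[f(x,y)+r^Ty]\tag{1}$$
for $(x,r)\in U\times\mathbf R^m$, and to $+\infty$ elsewhere. The supremum is attained at $y$ when $r\in\partial_y(-f)(x,y)$, so $\Phi_f$ is proper. Since (1) is lower semicontinuous on the open set $U\times\mathbf R^m$, it equals $\Phi_f$ there.

Fix kernels $f\le h$, and put $F=\Phi_f$, $H=\Phi_h$; then $F\le H$. To each closed convex $G$ with $F\le G\le H$ associate
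$$g(x,y):=\inf_r\,[G(x,r)-r^Ty],\qquad (x,y)\in W.\tag{2}$$
The choices $G=F$ and $G=H$ return $f$ and $h$. Thus $f\le g\le h$ in general, and $g$ is a kernel. Write $z=(x,r)$ and $s=(q,y)$. For $(x,y)\in W$ the following hold.

(P1) *If $s\in\partial G(z)$, then $r$ attains the infimum (2), $q\in\partial_xg(x,y)$, and $r\in\partial_y(-g)(x,y)$.*

(P2) *The infimum (2) is attained. If $r$ attains it and $q\in\partial_xg(x,y)$, then $s\in\partial G(z)$.*

Indeed, $s\in\partial G(z)$ says that, for all $(x',r')$,
$$G(x',r')-r'^Ty\ \ge\ G(x,r)-r^Ty+q^T(x'-x),\tag{3}$$
and (P1) follows from (2) and (3). For (P2), note that $G(x,r)-r^Ty\ge f(x,y')+r^T(y'-y)$ for all $y'$ near $y$. The left side is therefore coercive in $r$, as well as lower semicontinuous. For $r$ and $q$ as stated, (3) holds whenever $x'\in U$, and hence everywhere by convexity.

The Moreau envelope of a closed proper convex function $G$ on $\mathbf R^N$ is
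$$e_G(\zeta):=\min_z\,[G(z)+\tfrac12\|\zeta-z\|^2].$$
Let $\mathcal K$ be the class of functions $u:\mathbf R^N\to\mathbf R$ for which both $u$ and $\frac12\|\cdot\|^2-u$ are convex. We use these facts from [8]:

- The map $G\mapsto e_G$ is a bijection onto $\mathcal K$, and preserves order in both directions.
- Each $e_G$ is $C^1$.
- The only decomposition $\zeta=z+s$ with $s\in\partial G(z)$ is given by $s=\nabla e_G(\zeta)$, and for it $e_G(\zeta)=G(z)+\frac12\|s\|^2$.

In terms of this decomposition, with $z=(x,r)$ and $s=(q,y)$, define $\pi_G(\zeta):=(x,y)$. Now let $F\le G_1\le G_2\le H$ be closed and convex, with associated kernels $g_1\le g_2$.

(P3) *If $e_{G_1}(\zeta)=e_{G_2}(\zeta)$, then $\pi_{G_1}(\zeta)=\pi_{G_2}(\zeta)$, and $g_1=g_2$ at this point if it lies in $W$. Every point where $g_1=g_2$ arises in this way.*

For the first part, $e_{G_2}-e_{G_1}$ has a minimum at $\zeta$. So the two decompositions of $\zeta$ agree, $G_1(z)=G_2(z)$, and (P1) applies. Conversely, let $g_1(x,y)=g_2(x,y)$, and let $r$ attain (2) for $G_2$. Then $r$ also attains (2) for $G_1$, and $G_1(z)=G_2(z)$. For $q\in\partial_xg_1(x,y)$, (P2) gives $s\in\partial G_1(z)\subset\partial G_2(z)$. Take $\zeta=z+s$.

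**LEMMA 1.** *Let $F\le H$ be closed proper convex functions on $\mathbf R^N$, and let $\Omega=\{e_F<e_H\}$. Let $A$ and $B$ be the subspaces parallel to the affine hulls of $\operatorname{dom}F$ and $\operatorname{dom}H^*$, where $H^*$ is the conjugate of $H$. There is $u\in\mathcal K$ with $e_F\le u\le e_H$ such that, on $\Omega$, $u$ is real analytic, $e_F<u<e_H$, and*
$$\ker u''=B^\perp,\qquad \ker(I-u'')=A^\perp.\tag{4}$$

**PROOF.** We may assume $\Omega\ne\emptyset$. Suppose first that $A=B=\mathbf R^N$, and fix $\zeta\in\Omega$. We seek a decomposition $\zeta=z+s$ with
$$z\in\operatorname{int}\operatorname{dom}F,\qquad s\in\operatorname{int}\operatorname{dom}H^*,\qquad F(z)+H^*(s)<z^Ts.\tag{5}$$
The function
$$\theta(z):=F(z)+H^*(\zeta-z)-z^T(\zeta-z)$$
is strictly convex on its domain. Let $z_F=\zeta-\nabla e_F(\zeta)$ and $z_H=\zeta-\nabla e_H(\zeta)$. Then $\theta(z_F)\le0$ because $H^*\le F^*$, and $\theta(z_H)=F(z_H)-H(z_H)\le0$. If $z_F\ne z_H$, then $\theta$ is negative at their midpoint. If $z_F=z_H$, then $\theta(z_H)=e_F(\zeta)-e_H(\zeta)<0$. In either case $\theta(z_1)<0$ for some $z_1$.

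Also $\operatorname{dom}F+\operatorname{dom}H^*\supset\operatorname{dom}F+\operatorname{dom}F^*=\mathbf R^N$. By [9, Corollary 6.6.2], some $z_2\in\operatorname{int}\operatorname{dom}F$ has $\zeta-z_2\in\operatorname{int}\operatorname{dom}H^*$. Then $z=z_1+t(z_2-z_1)$ gives (5) for small $t>0$.

Choose $c$ with $F(z)<c<z^Ts-H^*(s)$, and set
$$k(z'):=c+s^T(z'-z)+\delta\sqrt{1+\|z'-z\|^2}.$$
Since $H^*$ is continuous at $s$, for small $\delta>0$ we have $c+\delta\le z^Ts'-H^*(s')$ whenever $\|s'-s\|\le\delta$. Therefore
$$k(z')\le\max_{\|s'-s\|\le\delta}\,[c+\delta+s'^T(z'-z)]\le H(z').$$
Thus $G=\max(F,k)$ lies between $F$ and $H$. It equals $k$ near $z$, since $F$ is continuous at $z$. As $\nabla k(z)=s$ and $k''(z)=\delta I$, the inverse function theorem shows that $e_G$ is smooth near $\zeta$, with $e_G''(\zeta)=\delta(1+\delta)^{-1}I$. So $e_G$ and $\frac12\|\cdot\|^2-e_G$ are both strongly convex on a ball about $\zeta$.

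Cover $\Omega$ by a sequence of such balls, with corresponding functions $G_j$, and put
$$u_0:=\tfrac13\Big(e_F+e_H+\sum_{j\ge1}2^{-j}e_{G_j}\Big).$$
The series converges, since $e_F\le e_{G_j}\le e_H$. Hence $u_0\in\mathcal K$, and in particular $u_0$ is $C^1$. On $\Omega$ we have $e_F<u_0<e_H$, and both $u_0$ and $\frac12\|\cdot\|^2-u_0$ are locally strongly convex. The Appendix gives an analytic $u$ on $\Omega$, whose Hessian has all eigenvalues in $(0,1)$, with
$$|u-u_0|<\min(u_0-e_F,\ e_H-u_0).$$

Outside $\Omega$ set $u=e_F=e_H$. Then $u$ is continuous. It has a local affine support from below at every point: on $\Omega$ by local convexity, and elsewhere because $u\ge e_F$ with equality at the point. Such a function is convex. Otherwise its excess over some chord would have a positive maximum, and the first point attaining this maximum could have no local support. The same argument, using $e_H$, applies to $\frac12\|\cdot\|^2-u$. Hence $u\in\mathcal K$.

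For general $A$ and $B$, fix $z_0\in\operatorname{dom}F$ and $s_0\in\operatorname{dom}H^*$, and let $e$ denote either $e_F$ or $e_H$. Then $\zeta-\nabla e(\zeta)\in\operatorname{dom}F$ and $\nabla e(\zeta)\in\operatorname{dom}H^*$. For $\alpha\in A^\perp$ and $\beta\in B^\perp$, integration gives
$$e(\zeta+\alpha)=e(\zeta)+\alpha^T(\zeta-z_0)+\tfrac12\|\alpha\|^2,\qquad e(\zeta+\beta)=e(\zeta)+\beta^Ts_0.$$
Applying these in both orders shows that $\alpha^T\beta=0$. So $\mathbf R^N$ is the orthogonal sum of $M=A\cap B$, $A^\perp$ and $B^\perp$, and
$$e(\mu+\alpha+\beta)=e(\mu)+\tfrac12\|\alpha\|^2-\alpha^Tz_0+\beta^Ts_0\qquad(\mu\in M).\tag{6}$$
The restrictions of $e_F$ and $e_H$ to $M$ are the envelopes of closed proper convex functions $F_1\le H_1$ on $M$. By (6), $\operatorname{dom}\partial F_1$ and $\operatorname{dom}\partial H_1^*$ are the orthogonal projections on $M$ of $\operatorname{dom}\partial F$ and $\operatorname{dom}\partial H^*$. They therefore have interior points in $M$. Apply the first case on $M$ (if $M=\{0\}$, take the mean of the two values), and extend the resulting function by formula (6). This gives (4). ∎

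Call a kernel *cylindrical in $x$* if, for some $d\ne0$, we have $U+\mathbf Rd=U$ and the kernel is affine on every line in $W$ parallel to $(d,0)$. Define *cylindrical in $y$* similarly.

A convex function on $\mathbf R$ with an affine majorant is affine. So every kernel below one that is cylindrical in $x$ is again cylindrical in $x$. Likewise, every kernel above one that is cylindrical in $y$ is again cylindrical in $y$. The two exceptions in the next theorem are thus unavoidable.

**THEOREM 1.** *Let $f\le h$ be kernels on $W$, and let $D=\{f<h\}$. There is a kernel $g$ with $f\le g\le h$ such that, on $D$:*

(a) *$g$ is real analytic and $f<g<h$;*

(b) *$g_{xx}$ is positive definite, unless $h$ is cylindrical in $x$;*

(c) *$g_{yy}$ is negative definite, unless $f$ is cylindrical in $y$.*

**PROOF.** Apply Lemma 1 to $F=\Phi_f$ and $H=\Phi_h$, write $u=e_G$, and define $g$ by (2).

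Let $(x,y)\in D$. By (P2), $(x,y)=\pi_G(\zeta)$ for some $\zeta$. Every such $\zeta$ lies in $\Omega$, since otherwise (P3) would give $f=g=h$ at $(x,y)$. As $e_F<e_G<e_H$ on $\Omega$, the last part of (P3) gives $f<g<h$ at $(x,y)$.

The map $\pi_G$ is analytic near $\zeta$. Put $E=u''(\zeta)$, and for $\xi\in\mathbf R^N$ write
$$\dot z=(\dot x,\dot r)=(I-E)\xi,\qquad \dot s=(\dot q,\dot y)=E\xi.$$
The derivative of $\pi_G$ sends $\xi$ to $(\dot x,\dot y)$. The matrix $E(I-E)$ is positive semidefinite, so $\dot z^T\dot s=0$ forces $E(I-E)\xi=0$. By (4),
$$\dot x^T\dot q+\dot r^T\dot y=0\quad\Longrightarrow\quad \dot z\in B^\perp,\ \ \dot s\in A^\perp.\tag{7}$$

Suppose $(\dot x,\dot y)=0$. Then $(0,\dot r)\in B^\perp$ and $(\dot q,0)\in A^\perp$. By (P2), every point of $U$ is the first component of a point of $\operatorname{dom}F$, and every point of $V$ is the second component of a point of $\operatorname{dom}H^*$. Hence $\dot q=0$, $\dot r=0$, and $\xi=0$. Thus $\pi_G$ has a local analytic inverse. By (P1),
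$$g\circ\pi_G=u-\tfrac12\|s\|^2-r^Ty$$
near $\zeta$, and the right side is an analytic function of $\zeta$. This proves (a). Also $q=g_x$ and $r=-g_y$ along the local inverse.

Suppose that $d^Tg_{xx}d=0$ at $(x,y)$, with $d\neq0$. Choose $\xi$ with $(\dot x,\dot y)=(d,0)$. Then $\dot q=g_{xx}d$, so (7) gives $(d,\dot r)\in B^\perp$. Since $H=H^{**}$, there is a constant $\kappa$ such that
$$H(z'+t(d,\dot r))=H(z')+t\kappa\qquad\text{for all }z'\text{ and }t.$$
The closure of $U$ thus contains a line parallel to $d$, so $U+\mathbf Rd=U$. By (2),
$$h(x'+td,y')=h(x',y')+t(\kappa-\dot r^Ty')$$
on $W$. So $h$ is cylindrical in $x$, which proves (b).

Suppose that $v^Tg_{yy}v=0$ at $(x,y)$, with $v\ne0$. Choosing $(\dot x,\dot y)=(0,v)$ gives $(\dot q,v)\in A^\perp$ in the same way. So, for each $x'\in U$, $v^Tr$ is constant on $\operatorname{dom}F(x',\cdot)$. The conjugate of $F(x',\cdot)$ is then affine on each line parallel to $v$ through a point of its domain. By (1), this conjugate is the closure of $-f(x',\cdot)$, extended by $+\infty$ outside $V$. Hence $f$ is cylindrical in $y$, which proves (c). ∎

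Taking $h=f+\varepsilon$ gives the following.

**COROLLARY 1.** *For every kernel $f$ and every constant $\varepsilon>0$, there is a real analytic kernel $g$ with $f<g<f+\varepsilon$ on $W$. It can be chosen definite if and only if $f$ is cylindrical in neither variable.*

## 3. Fine approximation by definite kernels

A *ray from $x$* in $U$ is a set $\{x+td:t\ge0\}\cap U$, where $x\in U$ and $d\neq0$. A *line* in $U$ is defined in the same way, with $t\in\mathbf R$. These sets may be bounded. The same terms are used in $V$. For a given kernel $f$:

- $(x,y)$ is an *$x$-ray point* if $f(\cdot,y)$ is affine on a ray from $x$, and a *$y$-ray point* if $f(x,\cdot)$ is affine on a ray from $y$.
- A *corner* of $f$ is the union in $W$ of two such rays, one in each variable, from the same point $(x,y)$.
- A *line* of $f$ is a set $L\times\{y\}$ or $\{x\}\times L$ on which $f$ is affine, where $L$ is a line in $U$ or $V$ respectively.

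For $\omega\in W$, define
$$\varepsilon_0(\omega):=\min\{(1+\|\omega\|)^{-1},\ \operatorname{dist}(\omega,\mathbf R^N\setminus W)^2\},$$
omitting the second term if $W=\mathbf R^N$.

**THEOREM 2.** *For a kernel $f$ on $W$, the following are equivalent.*

(i) *For every continuous $\varepsilon:W\to(0,\infty)$, there is a real analytic definite kernel $g$ with $|g-f|<\varepsilon$.*

(ii) *Some kernel $g$, strictly convex in $x$ and strictly concave in $y$, satisfies $|g-f|\le\varepsilon_0$.*

(iii) *$f$ has no line and no corner.*

*Moreover, every kernel $g$ with $|g-f|\le\varepsilon_0$ agrees with $f$ on all lines and corners of $f$.*

The proof needs two lemmas and the following observation.

(R) *Let $y_0\in V$, and let $y_k\in V$ eventually leave every compact subset of $V$. Along a subsequence, the unit directions $v_k$ of $y_k-y_0$ converge to some $v$. If $t\ge0$ and $y_0+tv\in V$, then $y_0+tv_k\in[y_0,y_k]$ for all large $k$ in this subsequence.*

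If the last assertion failed, the $y_k$ would accumulate on $[y_0,y_0+tv]\subset V$.

By (R), a noncompact, relatively closed convex subset of $V$ contains a ray from each of its points. The same holds in $U$. Taking limits of unit directions also shows that, for fixed $y_0$, the set of $x$ for which $(x,y_0)$ is a $y$-ray point is relatively closed in $U$.

Call $(x_0,y_0)\in W$ *free above* if there is an affine function $\ell$ with $\ell(x_0)>f(x_0,y_0)$ such that
$$K=\{x\in U:f(x,y_0)\le\ell(x)\}$$
is compact and $K\times\{y_0\}$ contains no $y$-ray point. Define *free below* by exchanging the variables and replacing $f$ by $-f$. This symmetry is used without further comment.

**LEMMA 2.** *If $(x_0,y_0)$ is free above, there is a kernel $f_1\ge f$ with $f_1(x_0,y_0)>f(x_0,y_0)$, and with $f_1=f$ outside a compact subset of $W$.*

**PROOF.** Let $\ell$ and $K$ be as in the definition. We claim that there are a compact $Y\subset V$ and $\gamma>0$ with the following property. If $x\in K$, and an affine majorant $a$ of $f(x,\cdot)$ touches it at a point outside $Y$, then
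$$a(y_0)\ge f(x,y_0)+\gamma.\tag{8}$$
If not, there are $x_k\to x$ in $K$, points $y_k$ leaving every compact subset of $V$, and affine majorants $a_k$ of $f(x_k,\cdot)$ touching at $y_k$, with $\gamma_k:=a_k(y_0)-f(x_k,y_0)\to0$. Convexity gives $0\le a_k-f(x_k,\cdot)\le\gamma_k$ on $[y_0,y_k]$. By (R) and continuity, $f(x,\cdot)$ is affine on a ray from $y_0$. This contradicts the choice of $K$.

For $0<t\le1$, the function
$$\varphi(x):=(1-t)f(x,y_0)+t\max\{f(x,y_0),\ell(x)\}$$
is convex. It equals $f(x,y_0)$ outside $K$, and exceeds it at $x_0$. Fix $t$ so small that $\varphi\le f(\cdot,y_0)+\gamma$, and define
$$f_1(x,y):=\sup\{\lambda\varphi(x)+(1-\lambda)f(x,y'):\ 0\le\lambda\le1,\ y'\in V,\ y=\lambda y_0+(1-\lambda)y'\}.$$
This is a supremum of convex functions of $x$. As a function of $y$, it is the least concave majorant of $f(x,\cdot)$ whose value at $y_0$ is at least $\varphi(x)$. So $f_1$ is a kernel, with $f\le f_1\le f+\gamma$ and $f_1(x_0,y_0)>f(x_0,y_0)$.

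If $x\notin K$, then $f_1(x,\cdot)=f(x,\cdot)$. If $x\in K$ and $y\notin Y$, then (8) shows that an affine majorant of $f(x,\cdot)$ touching at $y$ also majorizes $f_1(x,\cdot)$. Thus $f_1=f$ outside $K\times Y$. ∎

**LEMMA 3.** *If $f$ has no line and no corner, then each point of $W$ is free above or free below.*

**PROOF.** Suppose that $(x_0,y_0)$ is not free above. We first show that there is a segment $I\subset U$, possibly a single point, such that:

($*$) $x_0$ is in the relative interior of $I$; $f(\cdot,y_0)$ is affine on $I$; and $(x_1,y_0)$ is a $y$-ray point for an endpoint $x_1$ of $I$.

Let $Z$ be the relatively closed set of $x\in U$ for which $(x,y_0)$ is a $y$-ray point. If $x_0\in Z$, take $I=\{x_0\}$. Assume then that $x_0\notin Z$.

Subtract from $f(\cdot,y_0)$ an affine support at $x_0$, obtaining a convex function $\varphi\ge0$, and let $C=\{\varphi=0\}$. Let $\Sigma$ consist of the unit directions of rays from $x_0$ contained in $C$, together with the unit directions of $x-x_0$ for $x\in C\cap Z$. The set $\Sigma$ is compact. Indeed, the directions of the first kind form a closed set, and a sequence in $C\cap Z$ either accumulates in $C\cap Z$ or yields a ray by (R).

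Suppose $0\notin\operatorname{co}\Sigma$. Choose a vector $c$ with $c^Td<0$ for all $d\in\Sigma$, and let
$$K_0=\{x\in C:c^T(x-x_0)\ge0\}.$$
This convex set misses $Z$. It contains no ray from $x_0$, so it is compact. Take a compact neighbourhood $K'\subset U\setminus Z$ of $K_0$. For small $\delta>0$, the convex set
$$K_\delta=\{x\in U:\varphi(x)\le\delta c^T(x-x_0)+\delta^2\}$$
misses the boundary of $K'$. Otherwise, letting $\delta\downarrow0$ would give a boundary point with $\varphi=0$ and $c^T(x-x_0)\ge0$, that is, a point of $K_0$. Since $x_0\in K_\delta$, it follows that $K_\delta\subset K'$. This makes $(x_0,y_0)$ free above, a contradiction.

Hence $\sum\alpha_id_i=0$ for finitely many $d_i\in\Sigma$ and $\alpha_i>0$. Now use [3, Theorem 10]: if a convex function $\varphi$ is affine on no line in $U$, and $x_0\in U$, then some affine function $b$ satisfies $b(x_0)>\varphi(x_0)$, and $b<\varphi$ outside a compact subset of $U$. Such a $b$ has negative slope on every ray from $x_0$ in $C$. So the $d_i$ cannot all be directions of such rays.

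We may therefore assume that $d_1$ points from $x_0$ to some $x_1\in C\cap Z$. Since $-d_1$ is a positive combination of the other $d_i$, the convex set $C$ contains $x_0-\tau d_1$ for small $\tau>0$. Then $I=[x_0-\tau d_1,x_1]$ satisfies ($*$).

Suppose that $(x_0,y_0)$ is not free below either. There is then a segment $J\subset V$, with $y_0$ in its relative interior, on which $f(x_0,\cdot)$ is affine, and with an endpoint $y_1$ for which $(x_0,y_1)$ is an $x$-ray point. We show that $f$ has a corner at $(x_1,y_1)$.

Write $x_0=\lambda x_1+(1-\lambda)x_2$, with $x_2\in I$ and $0<\lambda<1$. On $J$, the function
$$y\mapsto\lambda f(x_1,y)+(1-\lambda)f(x_2,y)-f(x_0,y)$$
is concave and nonnegative, and vanishes at the relative interior point $y_0$. So it vanishes throughout $J$. The concave function $f(x_1,\cdot)$ is therefore affine on $J$.

It is also affine on a ray from $y_0$. Let $a$ be an affine majorant of $f(x_1,\cdot)$ touching it at a point of this ray other than $y_0$. Then $a=f(x_1,\cdot)$ on the whole ray, hence at $y_0$, hence on $J$. The contact set $\{a=f(x_1,\cdot)\}$ is convex, relatively closed and noncompact, and contains $y_1$. So it contains a ray from $y_1$.

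Thus $(x_1,y_1)$ is a $y$-ray point. By symmetry it is also an $x$-ray point, contrary to hypothesis. ∎

**PROOF OF THEOREM 2.** Clearly (i) implies (ii).

Let $g$ be any kernel with $|g-f|\le\varepsilon_0$, and put $w=g-f$. Suppose that $f(x,\cdot)$ is affine on the ray $\{y+tv:0\le t<t_1\}$, where $\|v\|=1$ and $t_1\le\infty$. Then $\psi(t)=w(x,y+tv)$ is concave and tends to $0$ as $t\to t_1$. Hence
$$\psi(t)\ge(1-t/t_1)\,\psi(0),\tag{9}$$
where $t/\infty=0$. If $t_1=\infty$, this gives $\psi(0)\le0$. If $t_1<\infty$, the same follows because $|\psi(t)|\le(t_1-t)^2$. Thus $w\le0$ at every $y$-ray point, and likewise $w\ge0$ at every $x$-ray point.

At the vertex of a corner, therefore, $w=0$. Each point of its ray in the variable $y$ is a $y$-ray point, so (9) gives $w=0$ on that ray. By symmetry, $w=0$ on the other ray too.

On a line of $f$ in the variable $y$, $w$ is concave and tends to zero at both ends, so $w\ge0$. All points of that line are $y$-ray points, so $w=0$. Lines in $x$ are symmetric. This proves the final assertion of the theorem, and shows that (ii) implies (iii).

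Assume (iii), and let $\varepsilon$ be given. By Lemmas 2 and 3, for each $\omega\in W$ there is a continuous function $w_\omega$, of one sign and with compact support in $W$, such that $w_\omega(\omega)\ne0$ and $f+w_\omega$ is a kernel. The kernels form a convex set, so $w_\omega$ may be scaled down until $|w_\omega|\le\varepsilon/2$. Select a sequence $w_1,w_2,\dots$ of these functions for which the open sets $\{w_j\ne0\}$ cover $W$, and put
$$f^-=f+\sum_{w_j\le0}2^{-j}w_j,\qquad f^+=f+\sum_{w_j\ge0}2^{-j}w_j.$$
These are kernels within $\varepsilon/2$ of $f$, with $f^-\le f\le f^+$ and $f^-<f^+$ everywhere. If $f^+$ were cylindrical in $x$, or $f^-$ in $y$, then $f$ would be so too, and would have a line. Theorem 1 therefore gives an analytic definite kernel between $f^-$ and $f^+$. This proves (i). ∎

## 4. Discussion

Condition (iii) holds for every kernel that is strictly convex in $x$ and strictly concave in $y$, however nonsmooth. It also holds for some others, such as $|x|-y^2$. For $|x|-|y|$ on $\mathbf R^2$ there is no line, but every point is the vertex of a corner. When $W=\mathbf R^N$, the argument around (9) uses only that $g-f$ tends to zero at infinity, which gives the rigidity stated in the Introduction. By Corollary 1, this same kernel is nevertheless a uniform limit of analytic definite kernels.

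Theorem 2 does not decide which kernels with lines or corners have fine approximations that are smooth but not definite.

Uniform smoothing within $\varepsilon$ changes $\inf_T\sup_Sf$ and $\sup_S\inf_Tf$ by at most $\varepsilon$, for all cones at once. The problem (NPS) is more delicate, because its constraints involve subgradients. For it, the following holds.

**PROPOSITION 1.** *Let $W=\mathbf R^n\times\mathbf R^m$, let $f$ be a kernel, and let $g$ be a definite kernel with $|g-f|\le\varepsilon$, a constant. Then (NPS) for $g$ is feasible if and only if, for some $x\in T$ and $r\in S^*$,*
$$f(x,y)+r^Ty\to-\infty\quad\text{as }\|y\|\to\infty.\tag{10}$$
*In that case the infima of (NPS) for $f$ and for $g$ differ by at most $\varepsilon$, or are both $-\infty$.*

**PROOF.** Let $\Delta_f$ be the set of $(x,r)$ for which (1) is attained. With $r=-p$, (NPS) minimizes $\Phi_f$ over $\Delta_f\cap(T\times S^*)$. The functions $\Phi_f$ and $\Phi_g$ have the same domain, and differ there by at most $\varepsilon$. By (P1), the interior $\Delta$ of this domain is contained in both $\Delta_f$ and $\Delta_g$.

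The set $\Delta_g$ is the range of the local diffeomorphism $(x,y)\mapsto(x,-g_y)$. So it is open, and equals $\Delta$. A strictly concave function on $\mathbf R^m$ attains its supremum exactly when it tends to $-\infty$ at infinity. Hence $\Delta_g$ is described by (10).

If $\Delta$ meets $T\times S^*$, then convexity shows that $\Phi_f$ has the same infimum over $\Delta\cap(T\times S^*)$ as over $T\times S^*$, and so does $\Phi_g$. The estimate follows. ∎

The symmetric statement holds for (NDS). Thus a uniformly close definite kernel has a feasible primal problem only when the original problem satisfies the coercivity condition (10).

The local hypothesis (Q) of [5] asks that some element of $\partial_yf$ be interior to the convex hull of the nearby values of $f_y$. This does not ensure a nonsingular smoothed Hessian. Take
$$f=(1-x_2)^2+yx_1,\qquad S=\mathbf R_+,\qquad T=\{x\in\mathbf R^3:x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}.$$
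Since $f_y=x_1$, (Q) holds at the origin. Yet $f$ and all its convolutions are affine in $y$.

In this example, feasibility for (NPS) forces $x_1=x_2=0$, so the origin is optimal with value $1$. Feasibility for (NDS) requires $(y,\,2x_2-2,\,0)\in T^*$, so $x_2=1$ and the value is $0$. Theorem 1 of [5] therefore needs a further hypothesis. It has not been used above.

## Appendix

Let $\Omega\subset\mathbf R^N$ be open, and let $\tau:\Omega\to(0,\infty)$ be continuous. Let $u_0\in C^1(\Omega)$, with both $u_0$ and $\frac12\|\cdot\|^2-u_0$ strongly convex near each point. We construct an analytic $u$ on $\Omega$ with $|u-u_0|<\tau$, whose Hessian has all eigenvalues in $(0,1)$.

Take a locally finite smooth partition of unity $\{\chi_j\}_{j\ge1}$ on $\Omega$. Arrange that each $\chi_j$ has compact support in an open ball on which $u_0-\frac12c_j\|\cdot\|^2$ and $\frac12(1-c_j)\|\cdot\|^2-u_0$ are convex, for some $c_j>0$. Put $c=\sum c_j\chi_j$, a positive continuous function.

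Let $u_j$ be the convolution of $u_0$ with a smooth probability density supported near $0$. If that support is small enough, then $c_jI\le u_j''\le(1-c_j)I$ on the support of $\chi_j$. Put $\tilde u=\sum\chi_ju_j$. Since $\sum\nabla\chi_j=0$ and $\sum\chi_j''=0$,
$$\tilde u''=\sum\chi_ju_j''+\sum R_j,$$
where
$$R_j=\nabla\chi_j\,\nabla(u_j-u_0)^T+\nabla(u_j-u_0)\,\nabla\chi_j^T+(u_j-u_0)\chi_j''.$$
As $u_0$ is $C^1$, the densities may be chosen so that $|u_j-u_0|<\tau/2$ and $\|R_j\|\le2^{-j-1}c$ on the support of $\chi_j$. Then
$$|\tilde u-u_0|<\tau/2,\qquad (c/2)I\le\tilde u''\le(1-c/2)I.$$

By Whitney's theorem [10, Lemma 6], a $C^2$ function on an open set can be approximated by a real analytic function, together with its derivatives up to order two, within any positive continuous tolerance. Choose an analytic $u$ with $|u-\tilde u|<\tau/2$ and $\|u''-\tilde u''\|<c/2$. It has the required properties.

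## References

[1] H. Attouch and R. J.-B. Wets, "A convergence theory for saddle functions," *Trans. Amer. Math. Soc.* 280 (1983), 1–41.

[2] D. Azagra, "Global and fine approximation of convex functions," *Proc. London Math. Soc.* 107 (2013), 799–824.

[3] D. Azagra and D. Stolyarov, "Inner and outer smooth approximation of convex hypersurfaces. When is it possible?," *Nonlinear Anal.* 230 (2023), 113225. Numbering as in arXiv:2204.07498.

[4] H. H. Bauschke, R. Goebel, Y. Lucet and X. Wang, "The proximal average: basic theory," *SIAM J. Optim.* 19 (2008), 766–785.

[5] B. D. Craven, "A note on nondifferentiable symmetric duality," *J. Austral. Math. Soc. Ser. B* 28 (1986), 30–35.

[6] G. B. Dantzig, E. Eisenberg and R. W. Cottle, "Symmetric dual nonlinear programs," *Pacific J. Math.* 15 (1965), 809–812.

[7] R. Goebel, "Self-dual smoothing of convex and saddle functions," *J. Convex Anal.* 15 (2008), 179–190.

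[8] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France* 93 (1965), 273–299.

[9] R. T. Rockafellar, *Convex analysis*, (Princeton University Press, Princeton, 1970).

[10] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.* 36 (1934), 63–89.
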